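# Cumulative Clearing Time: The Exact Limit of Lyapunov Rate Certificates in Lossless Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical clearing time (CCT) of a line outage can be bounded from below, without simulation, by a Lyapunov function that does not increase while the line is closed and increases at a bounded rate while it is open. We ask what the best such function would certify. For lossless grids with constant voltages, the answer is the *cumulative clearing time*: the total open time that the grid tolerates when the line may trip and reclose any number of times. We then estimate this quantity when every bus has inertia and the line takes part in every oscillation mode, as it does for almost all inertias. If the line carries power and the damping is below a network-dependent threshold, which we do not quantify, repeated reclosing causes a pole slip within an explicit total open time, even if the CCT is infinite. As first the line angle $\theta^*$ and then the damping tend to zero, the cumulative clearing time is asymptotic to $2\ln(1/|\theta^*|)/(a\kappa)$ if and only if the modal frequencies satisfy an explicit, generic arithmetic condition. Here $a$ is the coupling of the line and $\kappa$ comes from the inverse square root of the inertia-weighted Laplacian.

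## I. Introduction

Operators must check far more contingencies than they can simulate in detail. Direct methods remove the post-fault simulation, but usually still integrate the fault-on trajectory [1]. Analytical estimates of the CCT replace that trajectory by an approximation [2].

Vu, Al Araifi, El Moursi and Turitsyn [3] obtained a bound that needs no trajectory. Within the Lyapunov function family of [4], they seek a function $V$ that does not increase after the fault and satisfies $\dot V\le 1/(2\gamma)$ during it. The time that $V$ needs to reach a critical level is then a lower bound on the CCT. We call this a *rate certificate*. Quadratic certificates are developed in [5], and related certificates for bounded disturbances in [6].

In the nine-bus test of [3], the bound is about half the simulated CCT. One may hope to close such gaps with richer Lyapunov functions. However, a rate certificate only counts how long the line has been open. It cannot distinguish one outage from many short outages of the same total length.

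The objective of this paper is to determine the limit that this imposes. In lossless constant-voltage grids, we show that the supremum over all rate certificates is exactly the cumulative clearing time (Theorem 1). We then assume inertia at every bus, a line that takes part in every mode, and sufficiently light damping. Under these assumptions every loaded line has a finite cumulative clearing time, with a bound that does not involve the size of the grid (Theorem 2). In the limit of light loading followed by light damping, we find its leading term in closed form and characterize the frequencies for which the formula holds (Theorem 3). The optimal Lyapunov function in this limit is built from the total action $\sum_l E_l/\omega_l$, where $E_l$ is the energy of the mode with frequency $\omega_l$.

That switching can destabilize a grid is known from work on breaker attacks [7] and load attacks [8], and parametric resonance in oscillator networks is analyzed in [9]. Counting the time spent in an unstable mode is a familiar sufficient test for switched systems [10]. To our knowledge, the least total open time needed to desynchronize a nonlinear multi-machine network has not been determined before.

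Several of our tools are borrowed. Theorem 1 is a duality in the spirit of [11], with a smoothing step as in [12]. Reversing a drift by recurrence is classical [13], [14], and was applied to coupled oscillators in [15]. Alternating a quadratic interaction with phase rotations gives the optimal squeezing rate for two quantum modes [16]. There the rotations are freely available, whereas here the network must supply them.

Section II defines the model and the certificates. Section III states the results, and Section IV evaluates them on two examples. Section V discusses their limitations. The proofs are in the Appendix.

## II. Network Model and Rate Certificates

Consider a connected lossless network with $n\ge2$ buses, constant voltages and line couplings $a_{kj}>0$. Write $\delta_{kj}=\delta_k-\delta_j$. Fix a line $\{u,v\}$, and set $a=a_{uv}$ and $\theta=\delta_{uv}$. Let $b_u=1$, $b_v=-1$, and $b_k=0$ otherwise. The dynamics are

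$$m_k\ddot\delta_k+\epsilon d_k\dot\delta_k+\sum_j a_{kj}\sin\delta_{kj}=P_k+s(t)\,b_k\,a\sin\theta . \tag{1}$$

Here $m_k,d_k>0$, and $\epsilon>0$ scales the damping. The line is open when $s=1$ and closed when $s=0$. A *schedule* is a signal $s$ that equals 1 on finitely many bounded intervals and 0 elsewhere. Its *outage time* is $\int s\,dt$.

The grid starts at rest at an equilibrium $\delta^*$ with $|\delta^*_{kj}|\le\lambda<\pi/2$ on all lines. We put $\theta^*=\delta^*_{uv}$. The state $x$ consists of the angle deviations, modulo a common rotation, and the speeds. Angles are not reduced modulo $2\pi$. Then (1) reads

$$\dot x=f(x)+s(t)g(x),$$

and $x=0$ is an exponentially stable equilibrium of $f$.

A state is *safe* if its trajectory under $f$ keeps $|\delta_{kj}|<\pi$ on all lines and converges to $0$. The safe states form an open set $\mathcal A$. A *pole slip* occurs when $|\delta_{kj}|>\pi$ on some line. The CCT is the supremum of the $T$ such that every single outage of length at most $T$ ends in $\mathcal A$.

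Let $\mathcal S_T$ be the closure of the set of states visited under schedules with outage time at most $T$. The *cumulative clearing time* is

$$T_\Sigma=\sup\{T\ge0:\ \mathcal S_T\subset\mathcal A\}.$$

Clearly $T_\Sigma\le\mathrm{CCT}$. Taking the closure demands safety with a margin. All our upper bounds on $T_\Sigma$ come from schedules that cause an actual pole slip.

A *rate certificate* consists of a closed set $\mathcal Z\ni0$, a function $V$ that is $C^1$ near $\mathcal Z$, and numbers $\gamma>0$ and $V_{\min}>V(0)$. The set $\mathcal R=\{x\in\mathcal Z:V(x)<V_{\min}\}$ must satisfy:

- **(C1)** $\mathcal R\subset\mathcal A$.
- **(C2)** $\nabla V\cdot f\le0$ and $\nabla V\cdot(f+g)\le1/(2\gamma)$ on $\mathcal R$.
- **(C3)** Each trajectory of $f$ or $f+g$ that starts in $\mathcal R$ stays in $\mathcal Z$ for a positive time.

The *value* of the certificate is $2\gamma(V_{\min}-V(0))$.

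**Remark 1.** For (1), the certificate of [3] is the case where $\mathcal Z$ is the polytope $\mathcal Q=\{|\delta_{kj}|\le\pi/2\text{ on all lines}\}$. Condition (C3) is then its flow-in property. The function $V$ of [3] may depend on the common rotation. We restrict it to the hyperplane $\sum_k(m_k\dot\delta_k+\epsilon d_k(\delta_k-\delta_k^*))=0$, which is invariant under (1) and is a copy of our state space.

## III. Contingency Screening under Repeated Reclosing

### A. The Best Rate Certificate

**Theorem 1.** *For every $\epsilon>0$, the supremum of the values of all rate certificates for (1) equals $T_\Sigma$.*

The proof, in Appendix A, also applies when some buses are frequency-dependent loads with $m_k=0$. The remaining results need $m_k>0$ at every bus.

The conservativeness of a rate certificate therefore has two parts. The gap between its value and $T_\Sigma$ can be removed by a better Lyapunov function. The gap between $T_\Sigma$ and the CCT cannot.

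### B. Bounding the Cumulative Clearing Time

Let $\mu=m_um_v/(m_u+m_v)$, and let

$$U=\sum_{\{k,j\}}a_{kj}\int_{\delta^*_{kj}}^{\delta_{kj}}(\sin r-\sin\delta^*_{kj})\,dr$$

be the potential energy. Its minimum $U_{\min}$ over $\partial\mathcal Q$ can be found by convex programming [17]. Every term of $U$ is nonnegative on $\mathcal Q$, so

$$U_{\min}\ge\big(\cos\lambda-(\tfrac\pi2-\lambda)\sin\lambda\big)\min_{\{k,j\}} a_{kj}>0. \tag{2}$$

As a baseline, Appendix B derives two estimates by the classical energy method. They use the sector constant $\beta=(1-\sin\lambda)/(\pi/2-\lambda)$ of [3].

**Proposition 1.** *Let $\epsilon>0$ and $\theta^*\ne0$.*

*(a) We have*

$$T_\Sigma\ge2\sqrt{\frac\mu a}\,\ln\left(1+\frac{\sqrt{U_{\min}/(2a)}}{|\sin\theta^*|}\right). \tag{3}$$

*(b) Suppose the network remains connected without the line. Let $a_{\rm eff}$ be its effective conductance between $u$ and $v$, for the weights $a_{kj}$, and put $\Delta=2a|\sin\theta^*|/(\beta a_{\rm eff})$. If $a\Delta(|\theta^*|+\Delta/2)<U_{\min}$, the CCT is infinite.*

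Thus a redundant line with a small enough flow survives one outage of any length. Repeated outages behave differently.

Let $M=\mathrm{diag}(m_k)$, and let $L$ be the Laplacian with weights $a_{kj}\cos\delta^*_{kj}$. The oscillation modes solve $Ly=\omega^2My$ with $\omega>0$. Denote their frequencies by $\omega_1\le\dots\le\omega_{n-1}$ and their $M$-orthonormal shapes by $y^1,\dots,y^{n-1}$. We say that the line *sees all modes* if no mode $y\neq0$ has $y_u=y_v$. This forces the frequencies to be distinct.

Let $\Omega^2$ be the largest eigenvalue of $M^{-1}L_0$, where $L_0$ is the Laplacian with weights $a_{kj}$. By Gershgorin's theorem, $\Omega^2\le2\max_k\sum_ja_{kj}/m_k$. The next result is proven in Appendices C and D.

**Theorem 2.** *Suppose that $\theta^*\ne0$ and that the line sees all modes. There are $\epsilon_0>0$ and a schedule with outage time less than*

$$\overline T=\frac{4\mu\Omega}{a}\left(1+\ln\frac{\pi}{|\theta^*|}\right) \tag{4}$$

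*that causes a pole slip for every $\epsilon\in(0,\epsilon_0]$. For these $\epsilon$, we have $T_\Sigma<\overline T$, and no rate certificate has value $\overline T$ or more.*

Consider networks with bounded degree, bounded ratios between inertias and between couplings, and a fixed $\lambda$. Under the assumptions of Theorem 2 and for $\epsilon\le\epsilon_0$, (2)–(4) give

$$T_\Sigma\asymp\sqrt{\mu/a}\;\ln(\pi/|\theta^*|).$$

The implied constants do not depend on the number of buses, although $\epsilon_0$ may.

### C. Sharp Estimation for Lightly Loaded Lines

Screening aims to discard non-critical contingencies, so lightly loaded lines are its natural targets. For these lines we identify the coefficient of the logarithm.

Fix an angle vector $\bar\delta$ with $|\bar\delta_{kj}|<\pi/2$ on all lines and $\bar\delta_{uv}=0$. We let $\delta^*$ approach $\bar\delta$, with the injections $P_k$ determined by $\delta^*$. Using the modes at $\bar\delta$, define

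$$\kappa=\sum_{l=1}^{n-1}\frac{(y^l_u-y^l_v)^2}{\omega_l}=b^TM^{-1/2}\big(M^{-1/2}LM^{-1/2}\big)^{-1/2}M^{-1/2}b ,$$

where the inverse is taken on the range. Call the frequencies *balanced* if every integer relation $\sum_l\nu_l\omega_l=0$ satisfies $\sum_l\nu_l=0$. Rationally independent frequencies are balanced, whereas the relation $\omega_2=2\omega_1$ destroys balance. Appendices E and F prove the following.

**Theorem 3.** *Suppose that the line sees all modes at $\bar\delta$. For small $\theta^*\ne0$, put*

$$T_0=\frac{2}{a\kappa}\ln\frac1{|\theta^*|}.$$

*(a) Let the frequencies be balanced, and let $\eta>0$. For every sufficiently small $\epsilon>0$,*

$$(1-\eta)T_0\le T_\Sigma\le(1+\eta)T_0$$

*for all $\delta^*$ with $\theta^*\neq0$ in a neighborhood of $\bar\delta$, which may depend on $\epsilon$ and $\eta$.*

*(b) If the frequencies are not balanced, there is $\eta_0>0$ with the following property. For every sufficiently small $\epsilon>0$, we have $T_\Sigma\ge(1+\eta_0)T_0$ for all $\delta^*$ with $\theta^*\ne0$ in a neighborhood of $\bar\delta$, which may depend on $\epsilon$.*

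Appendix G shows that both spectral assumptions are typical.

**Proposition 2.** *Fix the network, the line and the operating point. For Lebesgue-almost every $(m_1,\dots,m_n)\in(0,\infty)^n$, the line sees all modes and the frequencies are rationally independent.*

**Remark 2.** Put $c_l=y^l_u-y^l_v$. Then $\sum_lc_l^2=1/\mu$. Also, $\sum_lc_l^2/\omega_l^2$ is the effective resistance between $u$ and $v$ for the weights of $L$, which is at most $1/a$ at $\bar\delta$. The Cauchy–Schwarz inequality gives $2/(a\kappa)\ge2\sqrt{\mu/a}$. When the line sees all modes, equality holds exactly for $n=2$. In the regime of Theorem 3, the energy bound (3) is therefore asymptotically exact for two machines and for no larger network.

## IV. Numerical Illustrations

The numbers below are evaluations of the formulas above. No trajectory was simulated.

### A. Three-Generator System

The three-generator example of [3] has $m_k=2$, $a_{12}=0.820$, $a_{13}=1.178$ and $a_{23}=1.330$. The faulted line is $\{1,2\}$, with $|\theta^*|=\lambda=0.1588$. The CCT bound reported there is $0.2376$ s.

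Inequality (2) gives $U_{\min}\ge0.626$, and (3) gives $T_\Sigma\ge3.5$ s at every damping level. Further, $\beta=0.596$, $a_{\rm eff}=0.624$ and $\Delta=0.697$. Hence $a\Delta(|\theta^*|+\Delta/2)=0.29<U_{\min}$, and the CCT is infinite at every damping level.

A mode with $y_1=y_2$ would be proportional to $(1,1,-2)$. This requires $a_{13}\cos\delta^*_{13}=a_{23}\cos\delta^*_{23}$, which fails. So Theorem 2 applies, with $\mu=1$ and $\Omega=1.375$. If the damping is reduced sufficiently, no rate certificate can certify $27$ s, although the CCT remains infinite.

### B. A Lightly Loaded Triangle

Take $m_k=1$, $(a_{12},a_{13},a_{23})=(1,2,3)$, $\bar\delta=0$, and the line $\{1,2\}$. Then $\omega_{1,2}^2=6\mp\sqrt3$ and $c_{1,2}^2=1\pm\sqrt3/2$. The frequency ratio is irrational, and $\kappa=0.951$. The coefficients of $\ln(1/|\theta^*|)$ in (3) and (4) are $1.41$ and $5.56$. By Theorem 3, the exact limiting coefficient is $2.10$.

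## V. Conclusions and Path Forward

Rate certificates measure tolerance of repeated outages, and they characterize it exactly. In lossless inertial grids with generic inertias and light damping, this tolerance is finite for every loaded line, including lines with infinite CCT. To certify more, a method must use the fact that the line opens only once, as Proposition 1(b) does, or limit the reclosures in some other way.

Our destabilizing schedules rely on recurrence. They may contain many short openings separated by long waits, and we have no estimate of $\epsilon_0$. They establish a limit on certification, and we do not claim that they are practical attacks. It would be useful to quantify $\epsilon_0$ and to extend Theorems 2 and 3 to loads without inertia. We also leave open whether the two limits in Theorem 3 can be exchanged.

## VI. Appendix

Throughout, $\phi_t$ and $\psi_t$ are the flows with the line closed and open. Both vector fields are analytic and globally Lipschitz. The letter $C$ denotes constants that may change from line to line.

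### A. Proof of Theorem 1

*Certificates are bounded by $T_\Sigma$.* Let $T$ be less than the value of a certificate, and take a schedule with outage time at most $T$. While the trajectory is in $\mathcal R$, (C2) keeps it in

$$\{x\in\mathcal Z:\ V(x)\le V(0)+T/(2\gamma)\}.$$

This is a closed subset of $\mathcal R$, so (C3) excludes a first exit from $\mathcal R$. By (C1), $\mathcal S_T\subset\mathcal A$.

*A Lipschitz function for the converse.* Let $0<T<T_\Sigma$. The line angles are bounded on $\mathcal A$. The speeds are bounded under all schedules, because the forces are bounded and $\epsilon>0$. Hence $\mathcal S_T$ is compact. Choose $r>0$ so that its closed $r$-neighborhood $\mathcal Z$ lies in $\mathcal A$.

For $K>0$, let $W(x)$ be the infimum of $\int(s+K|w|)\,dt$ over finite-time solutions of

$$\dot x=f(x)+sg(x)+w$$

from $0$ to $x$, where $s$ is a schedule and $w$ is piecewise continuous. Then $W\ge0$ and $W(0)=0$. Appending a quickly traversed segment shows that $W$ is $K$-Lipschitz. Appending an arc of either flow gives $W(\phi_tx)\le W(x)$ and $W(\psi_tx)\le W(x)+t$. Therefore

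$$\nabla W\cdot f\le0,\qquad\nabla W\cdot(f+g)\le1\qquad\text{almost everywhere.} \tag{5}$$

We claim that $W\ge T$ on $\partial\mathcal Z$ when $K$ is large. Take a path $x$ of cost less than $T$. Let $x_0$ be the solution with the same $s$ and with $w=0$, so that $x_0(t)\in\mathcal S_T$. Differentiating $\phi_{t-t'}(x(t'))$ in $t'$ gives

$$x(t)=\int_0^tD\phi_{t-t'}(x(t'))\,\big[s(t')g(x(t'))+w(t')\big]\,dt',$$

and likewise for $x_0$. The set $\mathcal Z$ is compact and lies in the basin of an exponentially stable equilibrium. So $D\phi_t$ and $D^2\phi_t$ are bounded on $\mathcal Z$, uniformly in $t\ge0$. As long as $|x-x_0|\le r$, it follows that

$$|x(t)-x_0(t)|\le C\int_0^ts\,|x-x_0|\,dt'+CT/K .$$

Gronwall's inequality gives $|x-x_0|\le CTe^{CT}/K$. This is below $r/2$ for large $K$, which proves the claim. Fix such a $K$.

*Smoothing.* The function $G(x)=\int_0^\infty|\phi_tx|^2dt$ is $C^1$ on $\mathcal A$ and satisfies $\nabla G\cdot f=-|x|^2$. Fix a small $\eta>0$. Choose a smooth $\chi$ with $0\le\chi'\le1$, $\chi=0$ on $(-\infty,\eta]$, and $\chi(t)\ge t-2\eta$. Let $W_\varrho$ be a mollification of $W$ at radius $\varrho$, and set

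$$V=\chi(W_\varrho+\eta G).$$

Since the fields are Lipschitz, $W_\varrho$ satisfies (5) everywhere up to an error $C\varrho$.

For all small $\varrho$, the function $V$ vanishes on a fixed ball about $0$. Outside this ball, $C\varrho-\eta|x|^2\le0$ once $\varrho$ is small enough. We thus obtain $\nabla V\cdot f\le0$ and $\nabla V\cdot(f+g)\le1+C\eta$ on $\mathcal Z$, with $C$ independent of $\eta$. For small $\varrho$ we also have $V\ge T-3\eta$ on $\partial\mathcal Z$.

Take $V_{\min}=T-3\eta$. Then $\mathcal R$ lies in the interior of $\mathcal Z$, so (C1)–(C3) hold. The value is $(T-3\eta)/(1+C\eta)$, which tends to $T$ as $\eta\to0$. ∎

### B. Proof of Proposition 1

We first fix coordinates for the rest of the paper. Let $e_0$ be the unit vector along $M^{1/2}\mathbf 1$, and let $\Pi$ be the orthogonal projection onto $e_0^\perp$. Put

$$q=\Pi M^{1/2}(\delta-\delta^*),\qquad p=M^{1/2}\dot\delta,\qquad c=M^{-1/2}b,\qquad\Gamma=\mathrm{diag}(d_k/m_k).$$

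Then $c\perp e_0$, $|c|^2=1/\mu$ and $\theta=\theta^*+c^Tq$. System (1) becomes

$$\dot q=\Pi p,\qquad\dot p=-\nabla U(q)-\epsilon\Gamma p+s\,a\sin\theta\;c. \tag{6}$$

The Hessian of $U$ lies between $\pm M^{-1/2}L_0M^{-1/2}$, so $|\nabla U(q)|\le\Omega^2|q|$. The energy $H=\frac12|p|^2+U$ satisfies

$$\dot H=-\epsilon p^T\Gamma p+s\,a\,\dot\theta\sin\theta. \tag{7}$$

States in $\mathcal Q$ with $H<U_{\min}$ are safe, by LaSalle's principle and the strict convexity of $U$ inside $\mathcal Q$.

(a) On $\mathcal Q$, the term of $U$ that belongs to the faulted line is at least $\frac a2(\sin\theta-\sin\theta^*)^2$. To see this, multiply its integrand by $\cos r\in[0,1]$. Hence $2H\ge\mu\dot\theta^2+a(\sin\theta-\sin\theta^*)^2$. Writing $\sin\theta=(\sin\theta-\sin\theta^*)+\sin\theta^*$ in (7) gives

$$\dot H\le s\sqrt{a/\mu}\,\big(H+|\sin\theta^*|\sqrt{2aH}\big).$$

Separate variables. For each $T$ below the right side of (3), schedules with outage time at most $T$ keep $H$ below a fixed level less than $U_{\min}$. They therefore keep the state in a closed subset of $\mathcal A$.

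(b) During a single outage, (7) gives $H\le a(\cos\theta^*-\cos\theta)$. Subtract the faulted line's term of $U$. The other terms then sum to at most $a(\theta-\theta^*)\sin\theta^*$.

On $\mathcal Q$, the slope of a chord of the sine from $\delta^*_{kj}$ is at least $\beta$ [3]. So the same terms sum to at least $\frac\beta2a_{\rm eff}(\theta-\theta^*)^2$. While the state is in $\mathcal Q$, we thus have $|\theta-\theta^*|\le\Delta$ and

$$H\le a\Delta(|\theta^*|+\Delta/2)<U_{\min}.$$

The fault-on trajectory never reaches $\partial\mathcal Q$, and all its states are safe. ∎

### C. Amplifying an Outage by Recurrence

In this subsection $\epsilon=0$. The component $p_0=e_0^Tp$ is then constant and does not affect the angle differences. We discard it and work on $X=e_0^\perp\times e_0^\perp$, where the drift $f_0=(p,-\nabla U)$ preserves volume.

Call a point *accessible* if the Lie algebra generated by $f_0$ and $g$ spans $X$ at that point. We use two standard facts.

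- For analytic fields, the rank of this Lie algebra is constant along their trajectories [18].
- An accessible point lies in the closure of the interior of the set that schedules reach from it within any given positive time [19].

A *generalized path* is a finite concatenation of forward arcs of fields $\alpha f_0+\sigma g$, with constants $\alpha\in\mathbb R$ and $\sigma\ge0$. Its *cost* is $\int\sigma\,dt$. An arc with $\alpha=1$ and $\sigma>1$ behaves as if the line had a negative coupling.

**Lemma 1.** *If a generalized path of cost less than $T$ leads from an accessible point $x$ to a pole slip, then so does some schedule with outage time less than $T$.*

*Proof.* Suppose not. For $0<t\le T$, let $Y_t$ be the set reached from $x$ by schedules with outage time strictly less than $t$. On $Y_t$ all line angles are at most $\pi$ in magnitude, so $q$ and $U$ are bounded. Since $\dot H\le s\,a|c||p|$, the vector $p$ is bounded too. By the two facts above, the interior $O_t$ of $Y_t$ is dense in $Y_t$.

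For $t'\ge0$, the set $\phi_{t'}(O_t)$ is contained in $O_t$ and has the same finite volume. It is therefore dense in $O_t$, and $\phi_{t'}(\overline{Y_t})=\overline{Y_t}$. Thus $\overline{Y_t}$ is invariant under $\phi$ in both directions of time. Also, $\psi_{t'}(\overline{Y_t})\subset\overline{Y_{t+t'}}$ whenever $t+t'\le T$.

By the product formula, the time-$t'$ flow of $\alpha f_0+\sigma g$ equals

$$\lim_{j\to\infty}\big(\phi_{(\alpha-\sigma)t'/j}\circ\psi_{\sigma t'/j}\big)^j .$$

It therefore maps $\overline{Y_t}$ into $\overline{Y_{t+\sigma t'}}$, provided $t+\sigma t'\le T$. Since $x\in Y_t$ for every $t>0$, the generalized path ends in $\overline{Y_T}$. That set contains no pole slip, a contradiction. ∎

**Lemma 2.** *Suppose that the line sees all modes. If $\theta^*\ne0$, then $0$ is accessible. If $\theta^*=0$, then every sufficiently small nonzero $x\in X$ is accessible, and some schedule leads from $x$ to a pole slip.*

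*Proof.* Let $A=Df_0(0)$. By the Hautus test, the vectors $A^j(0,c)$ span $X$, and the output $c^Tq$ makes $A$ observable. If $\theta^*\ne0$, the iterated brackets satisfy $\mathrm{ad}_{f_0}^jg(0)=\pm a\sin\theta^*A^j(0,c)$, so they span $X$.

Let $\theta^*=0$ and $N=Dg(0)$. Then $\mathrm{ad}^j_{f_0}g(x)=\pm N_jx+O(|x|^2)$, where $N_j$ is the $j$th derivative of $e^{-tA}Ne^{tA}$ at $t=0$. The vectors $N_jx$ have the same span as the vectors

$$e^{-tA}Ne^{tA}x=a\,(c^Tq(t))\,e^{-tA}(0,c),\qquad t\in\mathbb R,$$

where $q(t)$ is the first component of $e^{tA}x$. For $x\ne0$ the scalar factor is a nonzero analytic function, so this span is $X$. Finitely many $N_j$ span all the others. Compactness of the unit sphere now gives accessibility on a punctured neighborhood of $0$.

From an accessible point, some schedule reaches a point with $\sin\theta\ne0$. From there, follow $g$ for time $K$ and then $f_0$ for time $t_0/K$. Since $\nabla U$ is bounded, $\theta$ changes by $t_0a\sin\theta/\mu+o(1)$ as $K\to\infty$. For large $t_0$ this gives a pole slip, and Lemma 1 converts the path into a schedule. ∎

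### D. Proof of Theorem 2

A pole slip at a finite time persists under small changes of $\epsilon$. By Lemmas 1 and 2, it suffices to find a generalized path from $0$ to a pole slip, with $\epsilon=0$ and cost less than $\overline T$. Exchanging $u$ and $v$ if necessary, assume $\theta^*>0$.

Let $\xi=\theta-\theta^*$, and let $w$ be $|c|$ times the component of $q$ orthogonal to $c$. Along $f_0+\sigma g$,

$$\ddot\theta=\frac{\sigma a}{\mu}\sin\theta+F_1,\qquad\ddot w=F_2,\qquad F_1^2+|F_2|^2\le\Omega^4(\xi^2+|w|^2).$$

Put $\zeta=\dot\theta-|\dot w|$. As long as $\zeta$ has remained nonnegative, $|w|\le\xi\le\theta$, and therefore

$$|F_1|\le\sqrt2\,\Omega^2\theta,\qquad|F_1|+|F_2|\le2\Omega^2\theta. \tag{8}$$

*First arc.* Follow $f_0+\sigma g$ with $\sigma=4\mu\Omega^2/a$. Initially $\zeta=4\Omega^2t\sin\theta^*+o(t)>0$. For $0<\theta\le\pi/2$ we have $4\sin\theta\ge\frac52\theta$. So (8) gives $\dot\zeta>0$ almost everywhere and $\ddot\theta\ge\Omega^2\theta$. Hence $\zeta$ stays positive and $\theta\ge\theta^*\cosh\Omega t$ until $\theta=\pi/2$, where we end the arc. It lasts less than $\Omega^{-1}\ln(\pi/\theta^*)$, so it costs less than $(4\mu\Omega/a)\ln(\pi/\theta^*)$.

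*Second arc.* Follow $g$ for time $4\mu\Omega/a$. This leaves $q$ and the velocity $\dot w$ unchanged, and adds $4\Omega$ to the velocity $\dot\theta$. Now $\zeta\ge4\Omega$.

*Third arc.* Follow $f_0$, at no cost. While $\zeta>0$, we have $\dot\zeta\ge-2\Omega^2\theta$ and $\zeta\le\dot\theta$. Thus $\zeta^2+2\Omega^2\theta^2$ is nondecreasing, and

$$\zeta^2\ge\Omega^2\big(16+\tfrac12\pi^2-2\theta^2\big).$$

The right side exceeds $\Omega^2$ for $0\le\theta\le\pi$. So $\theta$ passes $\pi$, at a total cost less than $\overline T$. ∎

### E. Proof of the Lower Bounds in Theorem 3

Use the modes at $\bar\delta$. Put $e_l=M^{1/2}y^l$ and

$$z_l=\sqrt{\omega_l}\,e_l^Tq+\frac{i}{\sqrt{\omega_l}}\,e_l^Tp,\qquad h_l=\frac{y_u^l-y_v^l}{\sqrt{\omega_l}}\ne0 .$$

Then $|h|^2=\kappa$ and $c^Tq=h^T\mathrm{Re}\,z$. We regard $x=(z,p_0)$ as a real vector, with norm $|x|^2=|z|^2+p_0^2$. The quantity $|z|^2/2$ is the total action.

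At $\delta^*=\bar\delta$, the linearization of (6) is $\dot x=(A+\epsilon A_1+sN)x$. Here $A_1$ is the damping term, and

$$Ax=\big((-i\omega_lz_l)_l,\ 0\big),\qquad Nx=\big(i\,a\,(h^T\mathrm{Re}\,z)\,h,\ 0\big).$$

*Averaging the damping.* Let $\bar A_1$ be the time average of $e^{-tA}A_1e^{tA}$. The frequencies are positive and distinct. So $\bar A_1$ multiplies $z_l$ by $-\frac12e_l^T\Gamma e_l$ and $p_0$ by $-e_0^T\Gamma e_0$, and is negative definite.

The map $J\mapsto AJ-JA$ is skew-adjoint for the Frobenius product, and averaging is the orthogonal projection onto its kernel. Hence $A_1-\bar A_1=AJ-JA$ for some $J$.

Put $\tilde x=(I+\epsilon J)x$. For $|\delta^*-\bar\delta|\le\epsilon^2$ and $|\tilde x|=O(\epsilon^2)$, the nonlinear system becomes

$$\dot{\tilde x}=(A+\epsilon\bar A_1)\tilde x+O(\epsilon^2|\tilde x|)+s\big[N\tilde x+O(\epsilon|\tilde x|+|\theta^*|)\big]. \tag{9}$$

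*The Lyapunov function.* We construct a function $\Psi$, homogeneous of degree one and smooth and positive away from $0$, such that

$$\nabla\Psi\cdot Ax=0,\qquad\nabla\Psi\cdot\bar A_1x\le-2c_0\Psi,\qquad\nabla\Psi\cdot Nx\le\rho\Psi \tag{10}$$

with $c_0,\rho>0$. The choice $\Psi=|x|$ works with $\rho=a\kappa/2$, because

$$\langle x,Nx\rangle=a\,(h^T\mathrm{Re}\,z)(h^T\mathrm{Im}\,z)\le\frac a2|h^Tz|^2\le\frac{a\kappa}2|x|^2. \tag{11}$$

On the unit sphere, equality throughout holds only at $\pm x_*$, where $x_*=(e^{i\pi/4}h/|h|,0)$.

If the frequencies are not balanced, $\rho$ can be lowered. Take an integer relation with $\bar\nu=\sum_l\nu_l\ne0$, and set

$$F(x)=|x|^{-2\sum_l|\nu_l|}\prod_{\nu_l>0}z_l^{2\nu_l}\prod_{\nu_l<0}\bar z_l^{\,2|\nu_l|}.$$

This function is even, homogeneous of degree zero, and invariant under $e^{tA}$. On the plane $\{(\zeta h,0):\zeta\in\mathbb C\}$, it is a nonzero multiple of $e^{2i\bar\nu\arg\zeta}$.

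The field $Nx$ is tangent to that plane, where it reads $\dot\zeta=ia\kappa\,\mathrm{Re}\,\zeta$. At $\pm x_*$ it changes $\arg\zeta$ at the rate $a\kappa/2\ne0$. Hence the real part $\Xi$ of a suitable complex multiple of $F$ satisfies $\nabla\Xi\cdot Nx=-1$ at $\pm x_*$.

Take $\Psi=|x|e^{\alpha\Xi}$ with small $\alpha>0$. The first two conditions in (10) still hold. On the unit sphere,

$$\nabla\ln\Psi\cdot Nx=\langle x,Nx\rangle+\alpha\nabla\Xi\cdot Nx .$$

On a fixed neighborhood of $\pm x_*$, the last term is at most $-\alpha/2$. Outside it, $\langle x,Nx\rangle$ is bounded away from $a\kappa/2$. So for small $\alpha$, (10) holds with some $\rho<a\kappa/2$.

*Conclusion.* For small $\epsilon$ and $0<\Psi(\tilde x)\le\epsilon^2$, (9) and (10) give

$$\dot\Psi\le-c_0\epsilon\Psi+s\big(\rho_\epsilon\Psi+C|\theta^*|\big),\qquad\rho_\epsilon=\rho+C\epsilon .$$

Taking $s=0$ shows that the compact set $\{\Psi(\tilde x)\le\epsilon^2\}$ is safe. Outage time $T$ raises $\Psi$ to at most $C|\theta^*|(e^{\rho_\epsilon T}-1)/\rho_\epsilon$ while the state remains in this set. Hence

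$$T_\Sigma\ge\frac1{\rho_\epsilon}\ln\left(1+\frac{\rho_\epsilon\,\epsilon^2}{C|\theta^*|}\right).$$

Fix a small $\epsilon$ and let $\delta^*\to\bar\delta$. This proves the lower bound in (a), and also (b). ∎

### F. Proof of the Upper Bound in Theorem 3

We keep the coordinates of Appendix E. By Kronecker's theorem, the closure of $\{e^{tA}:t\ge0\}$ is a group. It consists of the maps $z_l\mapsto e^{i\alpha_l}z_l$ such that $\sum_l\nu_l\alpha_l\in2\pi\mathbb Z$ for every integer relation $\nu$ among the frequencies. By balance, it contains every common rotation $z\mapsto e^{i\alpha}z$. In the undamped linearized system, waiting therefore approximates both common rotations and $e^{-tA}$.

*An ideal block.* Fix $\tau>0$. On the plane $\mathbb Ch$, the map $e^{\tau N}$ is the shear $\zeta\mapsto\zeta+ia\kappa\tau\,\mathrm{Re}\,\zeta$. On the orthogonal complement it is the identity. The singular values of the shear are $\Lambda$ and $1/\Lambda$, where

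$$\ln\Lambda=\operatorname{arsinh}(a\kappa\tau/2). \tag{12}$$

By polar decomposition, there is a common rotation $R$ such that $B=Re^{\tau N}$ is symmetric and positive definite on the plane. Let $\hat e$ be a unit eigenvector for $\Lambda$. Then $B$ preserves $\hat e^\perp$ and has norm at most one there.

Put $w=a\tau R(ih)=a\tau B(ih)$ and $w_0=|\langle w,\hat e\rangle|$. We have $w_0>0$. Otherwise $ih$ would be an eigenvector for $1/\Lambda$, although $|B(ih)|=|h|$.

*A real block.* Regard the offset $\theta^*$ in $g$ as a constant state variable, independent of the parameter $\delta^*$ in $f$. Then $(x,\theta^*)=(0,0)$ is fixed under every schedule and for all $(\delta^*,\epsilon)$. At $(\delta^*,\epsilon)=(\bar\delta,0)$, the linearization is

$$\dot x=Ax+s\,(Nx+\theta^*\,i\,a\,h).$$

Alternate $j$ openings of length $\tau/j$ with waits that approximate $e^{-\tau A/j}$, and end with a wait that approximates $R$. By the product formula, for large $j$ and accurate waits, the transition map is as close as we wish to $(x,\theta^*)\mapsto Bx+\theta^*w$.

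The nonlinear map $\Phi$ of a fixed block depends smoothly on the state and the parameters. So for any $\eta'\in(0,1)$ there are a block with outage time $\tau$ and a radius $r>0$ such that

$$|\Phi(x)-Bx-\theta^*w|\le\eta'(|x|+|\theta^*|) \tag{13}$$

for $|x|\le r$ and all $(\delta^*,\epsilon)$ near $(\bar\delta,0)$. We may take $r$ as small as we like.

*Growth.* Choose the sign of $\hat e$ so that $\theta^*\langle w,\hat e\rangle>0$. Write $x=\xi\hat e+x^\perp$ with $x^\perp\perp\hat e$, and let $K=2|w|/w_0$. If $|x|\le r$ and $|x^\perp|\le K\xi$, then by (13) the components of $\Phi(x)$ satisfy

$$\xi_+\ge\big(\Lambda-\eta'(1+K)\big)\xi+(w_0-\eta')|\theta^*|,$$

$$|x_+^\perp|\le\big(K+\eta'(1+K)\big)\xi+(|w|+\eta')|\theta^*| .$$

For small $\eta'$, the cone $|x^\perp|\le K\xi$ is preserved and $\Lambda'=\Lambda-\eta'(1+K)>1$.

Start at $0$ and repeat the block. After $j$ blocks, $\xi\ge(\Lambda')^{j-1}w_0|\theta^*|/2$, provided the earlier iterates lie in the ball $|x|\le r$. So an iterate leaves the ball after at most $\ln(1/|\theta^*|)/\ln\Lambda'+C$ blocks. For small $|\theta^*|$, the first such iterate lies in the compact set

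$$\mathcal K=\big\{x:\ r\le|x|\le(\Lambda+2)r,\ \ |x|\le(1+K)\,|\langle x,\hat e\rangle|\big\},$$

which does not depend on $(\delta^*,\epsilon)$.

*The pole slip.* Every point of $\mathcal K$ has $z\ne0$. If $r$ is small, Lemma 2 gives each of these points a schedule that causes a pole slip at the parameters $(\bar\delta,0)$. That schedule also works for nearby states and parameters. By compactness, finitely many schedules serve all of $\mathcal K$ and all $(\delta^*,\epsilon)$ near $(\bar\delta,0)$. For those parameters,

$$T_\Sigma\le\frac{\tau}{\ln\Lambda'}\ln\frac1{|\theta^*|}+C .$$

By (12), choosing first $\tau$ and then $\eta'$ small makes $\tau/\ln\Lambda'\le(1+\eta/2)\cdot2/(a\kappa)$. The constant $C$ is absorbed as $\theta^*\to0$. ∎

### G. Proof of Proposition 2

Suppose that a mode $y$ has $y_u=y_v$, and let $I$ be its support. Then $y$ lies in a proper subspace of $\mathbb R^I$ that does not depend on $M$. If $I$ contains all buses, this subspace is $\{y_u=y_v\}$. Otherwise some bus $k\notin I$ is adjacent to $I$, and the subspace is $\{(Ly)_k=0\}$.

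For $k\in I$ we have $m_k=(Ly)_k/(\omega^2y_k)$. With $|y|=1$, the pair $(y,\omega)$ ranges over a manifold of dimension at most $|I|-1$. So $(m_k)_{k\in I}$ lies in a null set. Fubini's theorem and a union over $I$ prove the first claim.

For the second claim, fix a nonzero integer vector $\nu$. Multiply the sums $\sum_l\pm\nu_l\omega_l$ over all choices of signs and all permutations of the frequencies. The product is a symmetric polynomial in the $\omega_l^2$, hence a polynomial in the $1/m_k$. It suffices to show that this polynomial is not identically zero.

Take $1/m_k=t^k$ and let $t\to\infty$. For $j\le n-1$, the $j$th elementary symmetric function of the $\omega_l^2$ equals

$$\sum_{|I|=j}\det L_{II}\prod_{k\in I}t^k .$$

All these minors are positive, because the network is connected. The same symmetric function is comparable to the product of the $j$ largest $\omega_l^2$. It follows that $\omega_l^2\asymp t^{l+1}$. For large $t$, each factor of the product is dominated by a single term and is nonzero. A countable union over $\nu$ completes the proof. ∎
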